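\documentclass[12pt]{article}
\usepackage{latexsym,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\hv}{\widehat{v}}
\newcommand{\tv}{\widetilde{v}}
\newcommand{\hS}{\widehat{\Sigma}^{\ve}}
\newcommand{\remark}{\medskip\par\noindent{\bf Remark.}\hskip 5pt}
\newcommand{\proof}{\medskip\par\noindent{\it Proof.}\hskip 5pt}
\newcommand{\proofof}[1]{\bigskip\par\noindent{\it Proof of #1.}\hskip 5pt}
\newcommand{\qed}{\hfill$\Box$\par\medskip}
\newcommand{\aed}{\hfill$\Diamond$\par\medskip}

\begin{document}

\title{The sharp sampling condition for goodness of fit testing of small diffusions}
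\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We test a simple hypothesis on the drift of a one-dimensional diffusion with
noise level $\ve$ and unknown diffusion coefficient, observed on a grid of mesh
$h\to0$. Negri and Nishiyama gave an asymptotically distribution free test for
Lipschitz drifts under the condition $h=o(\ve^2)$. We show that no relation
between $h$ and $\ve$ is needed for Lipschitz drifts, nor for positive
$\alpha$-H\"older drifts with $\alpha\geq1/4$. For $\alpha<1/4$ it suffices that
$h=o(\ve^{2-8\alpha})$. Our tests are asymptotically distribution free and
consistent, and they have the same local power as their counterpart based on the
whole path. The sampling condition is also necessary: on equidistant grids which
violate it, no test attains this level and power uniformly over a H\"older ball.
\end{abstract}

\section{Introduction}

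A goodness of fit test is easy to use when its limit law under the null
hypothesis involves neither the hypothesis nor the nuisance parameters, since one
table of critical values then serves all models. Such a test is called
{\em asymptotically distribution free}, and the Kolmogorov-Smirnov test is the
classical example. For diffusions with small noise, tests of this kind were
constructed by Dachian and Kutoyants \cite{DK} and Kutoyants \cite{Kut1} for
simple hypotheses, and by Kutoyants \cite{Kut2} and Ben Abdeddaiem \cite{BA} for
parametric ones. In these works the whole path is observed and the diffusion
coefficient is known. Negri and Nishiyama \cite{NN} treated discrete observations
and an unknown diffusion coefficient, at the price of very dense sampling.
The purpose of this paper is to determine how dense the sampling has to be.

The model is the stochastic differential equation (SDE)
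\begin{equation}\label{SDE}
X_t=x_0+\int_0^tS(X_s)ds+\ve\int_0^t\sigma(X_s)dW_s,\qquad t\in[0,T],
\end{equation}
where $W$ is a standard Wiener process for a filtration $(\cF_t)$, the numbers
$x_0$ and $T$ are fixed, and $\ve\downarrow0$. We test $H_0:S=S_0$ without knowing
$\sigma$. The main theorem of \cite{NN} states that, if $S_0$ and $\sigma$ are
Lipschitz and the mesh $h_\ve$ of the observation grid is $o(\ve^2)$, then a
normalized maximum of cumulated residuals converges in law to
$\sup_{t\in[0,1]}|B_t|$, where $B$ is a standard Brownian motion. Their statistic
does need this condition. For $S_0=\sigma=1$ and an equidistant grid, their
estimator of the limit variance $T$ equals $T(1+h_\ve/\ve^2)(1+o_P(1))$.

Weaker conditions are known for smooth parametric models. S\o rensen and Uchida
\cite{SU} assumed $h_\ve=O(\ve^2)$. Gloter and S\o rensen \cite{GS} for
estimation, and Kawai and Uchida \cite{KU} for tests on the parameters, need only
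that $h_\ve$ be bounded by some positive power of $\ve$. Guy, Lar\'edo and Vergu
\cite{GLV}, extending Genon-Catalot \cite{GC}, removed every link between $h_\ve$
and $\ve$ in the estimation of a three times differentiable parametric drift.
We find that in the nonparametric testing problem the answer depends on the
H\"older exponent $\alpha$ of $S_0$, with a transition at $\alpha=1/4$.

\medskip
\par\noindent
{\bf Sampling Scheme.}
The observation times $0=t_0<t_1<\cdots<t_n=T$ are deterministic and depend on
$\ve$. With $\Delta_i=t_i-t_{i-1}$, the mesh $h_\ve=\max_i\Delta_i$ satisfies
$h_\ve\to0$ and
\begin{equation}\label{sampling}
r_\ve:=\ve^{4\alpha-1}\sqrt{h_\ve}\to0,
\qquad\mbox{that is,}\quad h_\ve=o(\ve^{2-8\alpha}).
\end{equation}
When $\alpha\geq1/4$, condition (\ref{sampling}) follows from $h_\ve\to0$.
\aed

Under this scheme we obtain the limit $\sup_{t\in[0,1]}|B_t|$, consistency, and
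the local power of the corresponding test which uses the whole path and the true
$\sigma$. This covers all the coefficients allowed in \cite{NN}, with $h_\ve$
tending to zero arbitrarily slowly, and also positive drifts of any H\"older
exponent. We then prove that (\ref{sampling}) is necessary for these properties to
hold uniformly over a H\"older ball. Even $o$ cannot be replaced by $O$.

The Lipschitz case is short. It is enough to center the observations by the
deterministic flow instead of an Euler step, an idea which appears in linearized
form in \cite{GC,GLV}. The main work concerns rough drifts, and the exponent in
(\ref{sampling}) arises as follows. The process averages its drift over distances
of order $\ve^2$. This changes its travel times by an amount which is quadratic in
the oscillation of $S_0$ at that scale, hence of order $\ve^{4\alpha}$, and which
depends on $\sigma$. The data determine $\sigma$ with accuracy $\sqrt{h_\ve}$ at
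best. So an uncertainty $\ve^{4\alpha}\sqrt{h_\ve}$ remains, and it has to be
negligible against the noise $\ve$. The scale $\ve^2$ is familiar from
homogenization with small noise; see Freidlin and Sowers \cite{FS} and, for
inference, Spiliopoulos and Chronopoulou \cite{SC}. The zero-noise limit for rough
positive drifts is studied by Fjordholm, Musch and Pilipenko \cite{FMP}. To our
knowledge, neither the sufficiency nor the necessity of (\ref{sampling}) has
appeared before.

Section 2 lists the conditions. Section 3 defines the test and gives its limit
under $H_0$, taking for granted a suitable estimator of $\sigma^2$. Fixed and
local alternatives are treated in Section 4, and the estimator is built in
Section 5. Section 6 shows that the sampling condition is sharp. The proofs are
collected in Section 7 and rest on two lemmas in the Appendix.

\section{Preliminaries}

Put $v=\sigma^2$, and fix $K\geq2$ and $\alpha\in(0,1]$. We work under either one
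of the following conditions on $(S,\sigma)$.

\medskip
\par\noindent
{\bf A1} (H\"older case). $\sigma>0$, the functions $S$ and $v$ take values in
$[K^{-1},K]$, and
\[
|S(x)-S(y)|\leq K|x-y|^\alpha,\qquad |v(x)-v(y)|\leq K|x-y|.
\]
{\bf A2} (Lipschitz case). $S$ and $\sigma$ are Lipschitz continuous, and the
number $\Sigma_{S,\sigma}$ defined below is positive. Here we put $\alpha=1$.
\aed

Condition {\bf A2} is the setting of \cite{NN}, in which $S$ and $\sigma$ may be
unbounded and may vanish. Under {\bf A1} we allow the pair to depend on $\ve$
unless otherwise stated, so that the results are uniform over this class. Negative
drifts are reduced to {\bf A1} by considering $-X$.

In both cases (\ref{SDE}) has a unique strong solution. For a bounded measurable
drift and $\sigma$ as in {\bf A1}, this is a theorem of Zvonkin \cite{Zv}. The
equation $dx_t/dt=S(x_t)$ started at $x_0$ has a unique solution $x^S$, which
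under {\bf A1} is given by $\int_{x_0}^{x_t^S}dy/S(y)=t$. We set
\[
\Sigma_{S,\sigma}=\Big(\int_0^Tv(x_t^S)dt\Big)^{1/2}.
\]

Some more notation is needed when $(S_0,\sigma)$ satisfies {\bf A1}. Let
$\cW=[1/(2K),2K]$. For a continuous function $w:\R\to\cW$ and a bounded continuous
function $f$, put
\[
\cA_wf(x)=\int_{-\infty}^x\frac{2f(y)}{\ve^2w(y)}
\exp\Big(-\int_y^x\frac{2S_0(z)}{\ve^2w(z)}dz\Big)dy .
\]
This is the unique bounded solution of
\begin{equation}\label{ode}
\tfrac12\ve^2w\,(\cA_wf)'+S_0\,\cA_wf=f .
\end{equation}
We define
\[
g_w=\cA_w1,\qquad q_w=\cA_w(wg_w^2),\qquad Q_w=(1-S_0g_w)^2/S_0 .
\]
The subscript $v$ always stands for the true {\em function} $\sigma^2$. From now
on any other subscript is a {\em constant} in $\cW$, so that the function can be
computed by the statistician. Dots denote derivatives with respect to this
constant. By (\ref{ode}) and It\^o's formula, under $H_0$ we have
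\begin{equation}\label{ito}
\int_{X_t}^{X_{t'}}\cA_vf(y)dy=\int_t^{t'}f(X_s)ds
+\ve\int_t^{t'}(\sigma\cA_vf)(X_s)dW_s .
\end{equation}
This is a change of the state variable of the kind used in \cite{Zv}.

Under {\bf A1} we also thin the grid. Put
\[
\ell=\max\{\sqrt{h_\ve},\ve\},\qquad \kappa=\ve^{2\alpha}.
\]
A grid of mesh at most $\delta\leq T$ contains a grid of $[0,T]$ with spacings in
$[\delta,3\delta]$: choose successively the first point at distance at least
$\delta$, and move the last chosen point to $T$. After discarding observations and
relabeling, we may therefore assume that $\ell^2\leq\Delta_i\leq3\ell^2$. The
numbers $h_\ve$, $r_\ve$ and $\ell$ keep their original values. Among the $t_i$ we
choose in the same way $0=s_0<\cdots<s_J=T$ with $\ell\leq s_j-s_{j-1}\leq3\ell$,
and we write
\[
Y_j=X_{s_j},\qquad I_j=\{i:s_{j-1}<t_i\leq s_j\}.
\]
Thus $J\leq T/\ell$, and each block $I_j$ has at most $3/\ell$ elements.

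All limits are taken as $\ve\downarrow0$, and $\ve$ is assumed small enough.
Convergence in probability and in law are written $\to^p$ and $\to^d$. Constants
denoted by $C$ or implied by $O(\cdot)$ do not depend on $\ve$, $i$ or $j$, and
they are uniform over the class {\bf A1}.

\section{Asymptotically distribution free test}

In this section $H_0$ holds, $(S_0,\sigma)$ satisfies {\bf A1} or {\bf A2}, and the
Sampling Scheme is in force. An observer who knew $\sigma$ and the whole path
could use
\[
M_u^\ve=\ve^{-1}\Big(X_u-x_0-\int_0^uS_0(X_s)ds\Big),\qquad
D_*^\ve=\frac{\sup_{u\in[0,T]}|M_u^\ve|}{\Sigma_{S_0,\sigma}} ;
\]
compare \cite{NN} and Section 2.2 of \cite{Kut1}. Our test statistic has the form
\[
D^\ve=\frac{\sup_{u\in[0,T]}|U^\ve(u)|}{\hS}\qquad(0/0:=0),
\]
where $U^\ve$ recovers $M^\ve$ from the discrete data.

Under {\bf A2}, let $\phi_t(x)$ be the flow of $dx/dt=S_0(x)$, and define
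\begin{align*}
U^\ve(u)&=\ve^{-1}\sum_{i:\,t_i\leq u}\{X_{t_i}-\phi_{\Delta_i}(X_{t_{i-1}})\},\\
(\hS)^2&=\ve^{-2}\sum_{i=1}^n\{X_{t_i}-\phi_{\Delta_i}(X_{t_{i-1}})\}^2 .
\end{align*}

\begin{lemma}\label{flow}
Assume {\bf A2}, and put $m_\ve=\sup_{|u-u'|\leq h_\ve}|M_u^\ve-M_{u'}^\ve|$.
For every continuous path $X$ starting at $x_0$,
\[
\sup_{u\in[0,T]}|U^\ve(u)-M_u^\ve|
+\Big|\hS-\Big(\sum_{i=1}^n|M_{t_i}^\ve-M_{t_{i-1}}^\ve|^2\Big)^{1/2}\Big|
\leq Cm_\ve .
\]
\end{lemma}

Under {\bf A1}, we need estimators $\hv_j$ of the numbers $v_j=v(Y_{j-1})$. We
require that $\hv_j$ be a $\cW$-valued function of the observations up to time
$s_j$ and that, under $H_0$, the errors $b_j=\hv_j-v_j$ satisfy
\begin{equation}\label{E}
\sum_{j=1}^JE\big\{b_j^2+|E(b_j\,|\,\cF_{s_{j-1}})|\big\}\leq C .
\end{equation}
Explicit estimators with these properties are given in Section 5. Define
\begin{align*}
U^\ve(u)&=\ve^{-1}\sum_{j:\,s_j\leq u}S_0(Y_{j-1})
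\Big\{\int_{Y_{j-1}}^{Y_j}g_{\hv_j}(y)dy-(s_j-s_{j-1})\Big\},\\
(\hS)^2&=\sum_{j=1}^J\hv_j\,(s_j-s_{j-1}).
\end{align*}
The braces compare the estimated mean travel time from $Y_{j-1}$ to $Y_j$ with the
time actually spent. Let $V^\ve$ be defined as $U^\ve$, with $g_v$ in place of
$g_{\hv_j}$.

\begin{lemma}\label{UV}
Under {\bf A1} and (\ref{E}),
\[
E\sup_{u\in[0,T]}|U^\ve(u)-V^\ve(u)|\leq C(r_\ve+\ve^{4\alpha}+\ve^{1/2}).
\]
\end{lemma}

\begin{lemma}\label{VM}
Under {\bf A1},
$E\sup_{u\in[0,T]}|V^\ve(u)-M_u^\ve|\leq C(\ell^\alpha+\ell^{1/4})$.
\end{lemma}

\begin{lemma}\label{clt}
Put $G(u)=\int_0^u\sigma(x_t^{S_0})dW_t$. Under {\bf A1} and (\ref{E}), or under
{\bf A2},
\[
\sup_{u\in[0,T]}|M_u^\ve-G(u)|\to^p0,\qquad \hS-\Sigma_{S_0,\sigma}\to^p0 .
\]
\end{lemma}

Under {\bf A2}, Lemma \ref{clt} implies $m_\ve\to^p0$. By a deterministic time
change, $\sup_u|G(u)|/\Sigma_{S_0,\sigma}$ has the law of
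$\sup_{t\in[0,1]}|B_t|$. The four lemmas therefore give our first main result.

\begin{theorem}\label{main}
Let $h_\ve\to0$. Suppose either that $(S_0,\sigma)$ satisfies {\bf A2}, or that it
satisfies {\bf A1}, that $h_\ve=o(\ve^{2-8\alpha})$, and that the $\hv_j$ are the
estimators of Section 5. Then, under $H_0$, we have
$\sup_{u\in[0,T]}|U^\ve(u)-M_u^\ve|\to^p0$, $D^\ve-D_*^\ve\to^p0$, and
\[
D^\ve\to^d\sup_{t\in[0,1]}|B_t| .
\]
\end{theorem}

Fix $\gamma\in(0,1)$ and define $c_\gamma$ by
$P(\sup_{t\in[0,1]}|B_t|>c_\gamma)=\gamma$. The test which rejects $H_0$ when
$D^\ve>c_\gamma$ has asymptotic level $\gamma$. Under {\bf A1} it uses the bound
$K$, but not the exponent $\alpha$.

\section{Consistency and local power of the test}

The fixed alternatives are described by the same condition as in \cite{NN}.

\begin{theorem}\label{consistency}
Let $h_\ve\to0$. Suppose that each of the pairs $(S_0,\sigma)$ and $(S,\sigma)$
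satisfies {\bf A1} or {\bf A2} and does not depend on $\ve$, and that
\[
H(u):=\int_0^u\{S(x_t^S)-S_0(x_t^S)\}dt\neq0\quad\mbox{for some }u\in[0,T].
\]
If the true drift is $S$, then $D^\ve\to^p\infty$.
\end{theorem}

The next result shows that neither the discreteness of the data nor the ignorance
of $\sigma$ costs any power at distance $\ve$ from the null hypothesis.

\begin{theorem}\label{local}
Under the assumptions of Theorem \ref{main}, let the true drift be $S_0+\ve\psi$,
where $\psi$ is a fixed bounded Lipschitz function. Then $D^\ve$ and $D_*^\ve$ are
both equal to
\[
\Sigma_{S_0,\sigma}^{-1}\sup_{u\in[0,T]}
\Big|\int_0^u\psi(x_t^{S_0})dt+G(u)\Big|+o_P(1).
\]
\end{theorem}

\section{Estimator for the diffusion coefficient}

Let $(S_0,\sigma)$ satisfy {\bf A1}. Condition (\ref{E}) asks for local estimators
whose variance and bias are of order $\ell$ on average. Local estimators on short
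windows are the usual tool for integrated functionals of the volatility; see Jacod
and Rosenbaum \cite{JR}. Here, however, the drift may dominate each increment, and
its roughness enters the variance of the residuals. We therefore use an exact
martingale estimating function in the sense of Bibby and S\o rensen \cite{BS}. Put
\[
R_i(w)=\int_{X_{t_{i-1}}}^{X_{t_i}}g_w(y)dy-\Delta_i,\qquad
e_i(w)=\int_{X_{t_{i-1}}}^{X_{t_i}}q_w(y)dy-\ve^{-2}R_i(w)^2 .
\]
Applying (\ref{ito}) with $f=1$ and $f=vg_v^2$, we see that under $H_0$
\begin{equation}\label{unbiased}
E(e_i(v)\,|\,\cF_{t_{i-1}})=0 .
\end{equation}

We make one Newton step in each block. Let $\lambda=\ell/(2K^4)$ and $\hv_0=1$.
Given $\hv_{j-1}$, let $\nu_j$ be the first $\nu\in I_j$ such that
\[
\sum_{i\in I_j,\ i\leq\nu}\dot e_i(\hv_{j-1})\geq\lambda,
\]
or the last element of $I_j$ if there is no such $\nu$. Put
$I_j^*=\{i\in I_j:i\leq\nu_j\}$ and
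\[
\tv_j=\hv_{j-1}-\lambda^{-1}\sum_{i\in I_j^*}e_i(\hv_{j-1}),
\]
and let $\hv_j$ be the point of $\cW$ nearest to $\tv_j$. The stopping rule allows
us to divide by the constant $\lambda$, and so avoids the bias due to a random
denominator. This device is borrowed from sequential estimation; see Lai and
Siegmund \cite{LS}.

\begin{theorem}\label{variance}
Under $H_0$, {\bf A1} and the Sampling Scheme, the estimators $\hv_j$ satisfy
(\ref{E}).
\end{theorem}

\section{Sharpness of the sampling condition}

In this section the observation times are $t_i=ih_\ve$ with $h_\ve=T/n\to0$, and
(\ref{sampling}) is not assumed. A test is any measurable $[0,1]$-valued function
of all these observations. We write $E_{S,\sigma}$ for the expectation under
(\ref{SDE}), $\Phi$ for the standard normal distribution function, and
$z_\gamma=\Phi^{-1}(1-\gamma)$.

\begin{theorem}\label{lower}
Let $\alpha<1/4$ and $r,\theta>0$. Suppose that $r_\ve\geq r$ along a sequence
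$\ve\downarrow0$. Put
\[
S_0(x)=1+\Big(\frac{r\ve}{\sqrt{h_\ve}}\Big)^{1/2}\cos\frac{2x}{\ve^2},\qquad
\sigma_1=\Big(1-\frac{4r\theta}{8+r^2}\sqrt{h_\ve}\Big)^{1/2}.
\]
Then $(S_0,1)$ and $(S_0,\sigma_1)$ satisfy {\bf A1} for small $\ve$. Along this
sequence, any tests $\varphi^\ve$ with
$\limsup E_{S_0,1}\varphi^\ve\leq\gamma$ satisfy
\[
\limsup E_{S_0+\ve\theta,\sigma_1}\varphi^\ve
\leq\Phi\Big(\theta\sqrt{\frac{T}{1+r^2/8}}-z_\gamma\Big).
\]
\end{theorem}

Together with Theorems \ref{main} and \ref{local}, this yields our second main
result. In its statement, suprema and infima are taken over the pairs
$(S_0,\sigma)$ satisfying {\bf A1}, and the tests $\varphi^\ve_{S_0}$ may depend
on $S_0$ but not on $\sigma$.

\begin{corollary}\label{iff}
Let $\alpha\in(0,1]$. There exist tests $\varphi^\ve_{S_0}$ such that
\[
\sup_{(S_0,\sigma)}\big|E_{S_0+\ve\theta,\sigma}
\big(\varphi^\ve_{S_0}-1\{D_*^\ve>c_\gamma\}\big)\big|\to0
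\quad\mbox{for every constant }\theta\geq0
\]
if and only if $h_\ve=o(\ve^{2-8\alpha})$. If $h_\ve/\ve^{2-8\alpha}\to\infty$,
then any tests with
$\limsup_{\ve}\sup_{(S_0,\sigma)}E_{S_0,\sigma}\varphi^\ve_{S_0}\leq\gamma$ satisfy
\[
\limsup_{\ve\downarrow0}\ \inf_{(S_0,\sigma)}
E_{S_0+\ve\theta,\sigma}\varphi^\ve_{S_0}\leq\gamma
\quad\mbox{for every }\theta>0 .
\]
\end{corollary}

\remark
The necessity concerns the H\"older ball as a whole, since the drift in Theorem
\ref{lower} depends on $\ve$. A particular $S_0$ in the ball may allow coarser
sampling. The obstruction comes entirely from the nuisance function. If $\sigma$
is known, then $V^\ve$ is a statistic, and the proof of Lemma \ref{VM} uses only
$h_\ve\to0$.

\section{Proofs}

We begin with two estimates. Under {\bf A1}, for $p\geq1$ and $t'-t\geq\ve^2$, the
Burkholder-Davis-Gundy inequality and $\ve\sqrt{t'-t}\leq t'-t$ give
\begin{equation}\label{moment}
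E\Big(\sup_{s\in[t,t']}|X_s-X_t|^p\,\Big|\,\cF_t\Big)\leq C_p(t'-t)^p .
\end{equation}
Under {\bf A2} the moments of $\sup_t|X_t|$ are bounded, and (\ref{moment}) holds
without the conditioning. Next, under either condition on $(S,\sigma)$,
\begin{equation}\label{lln}
E\sup_{t\in[0,T]}|X_t-x_t^S|^2\to0 .
\end{equation}
Under {\bf A2} this follows from Gronwall's inequality. Under {\bf A1}, use
(\ref{ito}) and Lemma \ref{g}(i), with $S$ in the role of $S_0$, to obtain
\[
\frac{|X_t-x_t^S|}{K}\leq\Big|\int_{x_0}^{X_t}\frac{dy}{S(y)}-t\Big|
\leq C\kappa|X_t-x_0|+\ve\Big|\int_0^t(\sigma g_v)(X_s)dW_s\Big| ,
\]
and apply Doob's inequality.

\proofof{Lemma \ref{flow}}
For $s\in[t_{i-1},t_i]$, put $y_s=\phi_{s-t_{i-1}}(X_{t_{i-1}})$. Then
\[
X_s-y_s=\ve(M_s^\ve-M_{t_{i-1}}^\ve)+\int_{t_{i-1}}^s\{S_0(X_t)-S_0(y_t)\}dt .
\]
Gronwall's inequality gives $|X_s-y_s|\leq C\ve m_\ve$. Inserting this into the
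integral, we get
\[
|\ve^{-1}(X_{t_i}-y_{t_i})-(M_{t_i}^\ve-M_{t_{i-1}}^\ve)|\leq C\Delta_im_\ve .
\]
The bound for $U^\ve$ follows by summation, since $M^\ve$ moves by at most $m_\ve$
between two grid points. The bound for $\hS$ follows from the triangle inequality
in $\R^n$.
\qed

\proofof{Lemma \ref{UV}}
Put $L_j=|Y_j-Y_{j-1}|$. By Lemma \ref{g}(i), (ii) and Taylor's formula, between
$Y_{j-1}$ and $Y_j$ we have
\[
Q_v-Q_{\hv_j}=-b_j\dot Q_{v_j}+O\big(\kappa^2(b_j^2+L_j+\ve^2)\big).
\]
Hence Lemma \ref{g}(iii) gives
\begin{align*}
\int_{Y_{j-1}}^{Y_j}(g_{\hv_j}-g_v)dy
={}&-b_j\int_{Y_{j-1}}^{Y_j}\dot Q_{v_j}dy\\
&+O\big(\kappa^2L_j(b_j^2+L_j+\ve^2)+\ve^2(|b_j|+L_j+\ve^2)\big).
\end{align*}
We replace the upper limit on the right hand side by the
$\cF_{s_{j-1}}$-measurable point $Y_j^*$ defined by
$\int_{Y_{j-1}}^{Y_j^*}g_v\,dy=s_j-s_{j-1}$. Since $g_v\geq1/K$, we have
$|Y_j^*-Y_{j-1}|\leq3K\ell$, and (\ref{ito}) shows that $N_j=|Y_j-Y_j^*|$ satisfies
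$EN_j^2\leq C\ve^2\ell\leq C\ell^3$. The variable
\[
c_j=-S_0(Y_{j-1})\int_{Y_{j-1}}^{Y_j^*}\dot Q_{v_j}dy
\]
is $\cF_{s_{j-1}}$-measurable, and $|c_j|\leq C\kappa^2\ell$. Using
$L_j\leq3K\ell+N_j$ and $|b_j|\leq2K$, we obtain
\[
\ve\{U^\ve(u)-V^\ve(u)\}=\sum_{j:\,s_j\leq u}(c_jb_j+\eta_j),
\]
where
\[
|\eta_j|\leq C\kappa^2(\ell b_j^2+N_j|b_j|+L_j^2+\ve^2L_j)
+C\ve^2(|b_j|+L_j+\ve^2).
\]
By (\ref{E}), (\ref{moment}) and the Cauchy-Schwarz inequality,
\[
\sum_jE(N_j|b_j|+L_j^2)\leq C\ell,\qquad
\sum_jEL_j\leq C,\qquad \sum_jE|b_j|\leq C\ell^{-1/2}.
\]
So $\sum_jE|\eta_j|\leq C(\kappa^2\ell+\ve^2\ell^{-1/2})$. Split $b_j$ into
$E(b_j|\cF_{s_{j-1}})$ and a martingale difference. Doob's inequality and
(\ref{E}) then give $E\max_m|\sum_{j\leq m}c_jb_j|\leq C\kappa^2\ell$. It remains
to divide by $\ve$, and to note that
$\kappa^2\ell/\ve=\max\{r_\ve,\ve^{4\alpha}\}$ and $\ve\ell^{-1/2}\leq\ve^{1/2}$.
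\qed

\proofof{Lemma \ref{VM}}
By (\ref{ito}),
\[
V^\ve(s_m)-M_{s_m}^\ve=\sum_{j\leq m}\int_{s_{j-1}}^{s_j}
\{S_0(Y_{j-1})g_v(X_s)-1\}\sigma(X_s)dW_s .
\]
By Lemma \ref{g}(i) the braces are bounded by $C(\kappa+|X_s-Y_{j-1}|^\alpha)$,
whose $L^2$ norm is at most $C\ell^\alpha$ by (\ref{moment}). Doob's inequality
bounds the mean of the maximum over $m$ by $C\ell^\alpha$. Between the times $s_j$
the process $V^\ve$ is constant, while
\[
E\max_j\sup_{u\in[s_{j-1},s_j]}|M_u^\ve-M_{s_{j-1}}^\ve|^4\leq CJ\ell^2\leq C\ell .
\]
This gives the term $\ell^{1/4}$.
\qed

\proofof{Lemma \ref{clt}}
We have $M_u^\ve-G(u)=\int_0^u\{\sigma(X_t)-\sigma(x_t^{S_0})\}dW_t$, and $\sigma$
is Lipschitz under both conditions. The first claim follows from (\ref{lln}) and
Doob's inequality.

Under {\bf A2}, $G$ is a fixed continuous process, so $m_\ve\to^p0$. The sum of
the squared increments of $M^\ve-G$ over the grid has mean
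$E|M_T^\ve-G(T)|^2\to0$. The same sum for $G$ has mean $\Sigma_{S_0,\sigma}^2$ and
variance $O(h_\ve)$. Lemma \ref{flow} now gives the second claim.

Under {\bf A1}, (\ref{E}) gives $E\sum_j|b_j|(s_j-s_{j-1})\leq C\ell^{1/2}$, and
(\ref{lln}) gives $\sum_jv_j(s_j-s_{j-1})-\Sigma_{S_0,\sigma}^2\to^p0$.
\qed

\proofof{Theorem \ref{consistency}}
It suffices to show that $\sup_u|\ve U^\ve(u)-H(u)|\to^p0$ and $\ve\hS\to^p0$.

Consider first the statistic for {\bf A2}. By (\ref{lln}),
\[
\ve M_u^\ve=\int_0^u(S-S_0)(X_t)dt+\ve\int_0^u\sigma(X_t)dW_t
\]
converges to $H(u)$ uniformly in probability. Thus $\ve m_\ve\to^p0$. The sum of
the squared increments of $\ve M^\ve$ has mean $O(h_\ve+\ve^2)$. Both claims now
follow from Lemma \ref{flow}.

For the statistic for {\bf A1}, we have $(\hS)^2\leq2KT$. Whatever the value of
$\hv_j\in\cW$, Lemma \ref{g}(i) gives
\[
S_0(Y_{j-1})\int_{Y_{j-1}}^{Y_j}g_{\hv_j}dy
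=Y_j-Y_{j-1}+O\big(L_j(\kappa+L_j^\alpha)\big),
\]
where $L_j=|Y_j-Y_{j-1}|$. By (\ref{moment}), the sum of the error terms has mean
$O(\ell^\alpha)$. By (\ref{lln}), $\ve U^\ve(u)$ therefore converges uniformly in
probability to $x_u^S-x_0-\int_0^uS_0(x_t^S)dt=H(u)$.
\qed

\proofof{Theorem \ref{local}}
We now have $M_u^\ve=\int_0^u\psi(X_t)dt+\int_0^u\sigma(X_t)dW_t$. So it is enough
to show that
\[
\sup_t|X_t-x_t^{S_0}|,\qquad \sup_u|U^\ve(u)-M_u^\ve|,\qquad
\hS-\Sigma_{S_0,\sigma}
\]
still tend to zero in probability.

Under {\bf A1}, Girsanov's theorem shows that the law of $X$ has a density with
respect to its law under $H_0$, with second moment at most
$\exp(KT\sup\psi^2)$. Events whose probability tends to zero under $H_0$ therefore
keep this property. The three quantities are functionals of $X$, and the claim
follows.

Under {\bf A2}, Gronwall's inequality gives
$E\sup_t|X_t-x_t^{S_0}|^2\leq C\ve^2$. Hence $M^\ve$ converges uniformly in
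probability to a fixed continuous process, and $m_\ve\to^p0$. The squared
increments of $\int_0^u\psi(X_t)dt$ add up to $O(h_\ve)$. We conclude by Lemma
\ref{flow}, as in the proof of Lemma \ref{clt}.
\qed

\proofof{Theorem \ref{variance}}
Put $\rho=\kappa^2\ell/\ve+\ell^{2\alpha}$, which tends to zero by
(\ref{sampling}). Recall that $\ve\leq\ell$ and $\kappa\leq\ell^{2\alpha}$.

\smallskip
{\em Step 1: one observation interval.}
Write $O_i(c)$ for a random variable whose conditional $L^p$ norm given
$\cF_{t_{i-1}}$ is at most $C_pc$ for every $p$. By (\ref{moment}) and (\ref{ito}),
\[
X_{t_i}-X_{t_{i-1}}=O_i(\ell^2),\qquad R_i(v)=O_i(\ve\ell).
\]
Let $w_i$ be the constant $v(X_{t_{i-1}})$. Parts (ii), (iii) and (iv) of Lemma
\ref{g} give
\begin{align*}
R_i(w_i)-R_i(v)&=O_i(\kappa^2\ell^4+\ve^2\ell^2)=O_i(\ve\ell^3),\\
\sup_{w\in\cW}\{|\dot R_i(w)|+|\ddot R_i(w)|\}
&=O_i(\ve^2\ell^{2\alpha}+\kappa^2\ell^2)=O_i(\rho\ve\ell).
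\end{align*}
In particular $\sup_{w\in\cW}|R_i(w)|=O_i(\ve\ell)$. Combining these bounds with
those for $q_w$ in Lemma \ref{g}(i), (ii), we obtain
\begin{gather}
e_i(v)=O_i(\ell^2),\qquad e_i(w_i)-e_i(v)=O_i(\ell^4),\label{e0}\\
\sup_{w\in\cW}\Big|\dot e_i(w)-\frac{X_{t_i}-X_{t_{i-1}}}{S_0(X_{t_{i-1}})^3}\Big|
+\sup_{w\in\cW}|\ddot e_i(w)|=O_i(\rho\ell^2).\label{e1}
\end{gather}
Thus $\sup_w|\dot e_i(w)|=O_i(\ell^2)$. The conditional mean of
$X_{t_i}-X_{t_{i-1}}$ is at least $\Delta_i/K$. So, for small $\ve$ and $i\in I_j$,
\begin{equation}\label{slope}
E(\dot e_i(\hv_{j-1})\,|\,\cF_{t_{i-1}})\geq\Delta_i/(2K^4).
\end{equation}

{\em Step 2: one block.}
Let $\|\cdot\|_j$ be the conditional $L^2$ norm given $\cF_{s_{j-1}}$. Abbreviate
$\dot e_i=\dot e_i(\hv_{j-1})$, and put
$\Gamma_j=\lambda^{-1}\sum_{i\in I_j^*}\dot e_i$. If the level $\lambda$ is reached
in the block, then
\[
0\leq\lambda(\Gamma_j-1)\leq\dot e_{\nu_j}
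\leq\Big(\sum_{i\in I_j}\dot e_i^{\,2}\Big)^{1/2}.
\]
If it is not reached, then $I_j^*=I_j$. The conditional means in (\ref{slope}) add
up to at least $\lambda$, so in this case
\[
0<\lambda(1-\Gamma_j)
\leq\Big|\sum_{i\in I_j}\{\dot e_i-E(\dot e_i|\cF_{t_{i-1}})\}\Big| .
\]
Both right hand sides have norm at most $C\ell^{3/2}$, because $I_j$ has at most
$3/\ell$ elements. Hence $\|\Gamma_j-1\|_j\leq C\ell^{1/2}$.

Put $\xi_j=-\lambda^{-1}\sum_{i\in I_j^*}e_i(v)$. The event $\{i\leq\nu_j\}$ belongs
to $\cF_{t_{i-1}}$. By (\ref{unbiased}) and (\ref{e0}), it follows that
\[
E(\xi_j|\cF_{s_{j-1}})=0,\qquad \|\xi_j\|_j\leq C\ell^{1/2}.
\]
For $i\in I_j$ we have $\|w_i-v_j\|_j\leq C\ell$ by (\ref{moment}). With
(\ref{e0}) and (\ref{e1}) this gives $\|e_i(v_j)-e_i(v)\|_j\leq C\ell^3$.

Now let $d_j=\hv_{j-1}-v_j$, which is $\cF_{s_{j-1}}$-measurable and bounded by
$2K$. Taylor's formula gives
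\[
e_i(\hv_{j-1})=e_i(v_j)+d_j\dot e_i+O\big(d_j^2\sup_w|\ddot e_i(w)|\big).
\]
Summing over $I_j^*$, we find
\[
\tv_j-v_j=\xi_j+(1-\Gamma_j)d_j+\zeta_j,\qquad
\|\zeta_j\|_j\leq C(\ell+\rho d_j^2).
\]
Consequently,
\begin{equation}\label{block}
\|\tv_j-v_j\|_j^2\leq C(\ell+\rho^2d_j^2),\qquad
|E(\tv_j-v_j|\cF_{s_{j-1}})|\leq C(\ell+d_j^2).
\end{equation}
The point $v_j$ lies at distance at least $1/(2K)$ from the complement of $\cW$.
So $|b_j|\leq|\tv_j-v_j|$ and $|\hv_j-\tv_j|\leq2K(\tv_j-v_j)^2$. Therefore
(\ref{block}) also holds with $b_j$ in place of $\tv_j-v_j$.

\smallskip
{\em Step 3: the recursion.}
We have $d_{j+1}=b_j+v_j-v_{j+1}$ and $E(v_j-v_{j+1})^2\leq C\ell^2$. As
$\rho\to0$, for small $\ve$ we get
\[
Ed_{j+1}^2\leq C\ell+\tfrac12Ed_j^2 .
\]
Hence $\sum_{j\leq J}Ed_j^2\leq2(d_1^2+CJ\ell)\leq C$. Summing the bounds
(\ref{block}) for $b_j$ gives (\ref{E}).
\qed

\proofof{Theorem \ref{lower}}
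Write $h=h_\ve$, and put
\[
a=(r\ve/\sqrt h)^{1/2},\qquad \tau=h/\ve^2,\qquad b=4r\theta/(8+r^2).
\]
The assumption $r_\ve\geq r$ means that $a\leq\ve^{2\alpha}$. So
\[
|S_0(x)-S_0(y)|\leq2a\min\{1,|x-y|/\ve^2\}\leq2|x-y|^\alpha ,
\]
and {\bf A1} holds for small $\ve$. Moreover $a^2\sqrt\tau=r$, so $\tau\to\infty$.

Let $P_0$ and $P_1$ be the laws of the observations under $(S_0,1)$ and
$(S_0+\ve\theta,\sigma_1)$. By Girsanov's theorem all their transition laws are
equivalent to the Lebesgue measure. Let $\cL=dP_1/dP_0$. The process
$Z_t=\ve^{-2}X_{\ve^2t}$ is observed at multiples of $\tau$. It solves equation
(\ref{Z}) of the Appendix, with $\vartheta=0$ under $P_0$ and $\vartheta=\sqrt h$
under $P_1$. For our choice of $b$, the constant in Lemma \ref{hellinger} is
$\cI=\theta^2/(1+r^2/8)$. That lemma is uniform in the starting point, so we may
integrate out the $T/h$ observations one at a time. This gives
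\[
E_{P_0}\cL^\beta\to\exp\{-\beta(1-\beta)T\cI/2\},\qquad 0<\beta<1 .
\]
Under the probability measure proportional to $\cL^{1/2}dP_0$, the moment
generating function of $\log\cL$ thus converges on $(-1/2,1/2)$ to that of
$N(0,T\cI)$. So $\log\cL$ converges in law to $N(0,T\cI)$ under this measure.
Apply this to the functions $f(x)e^{\mp x/2}$, where $f$ is continuous with compact
support. It follows that $\log\cL\to^dN(-T\cI/2,T\cI)$ under $P_0$ and
$\log\cL\to^dN(T\cI/2,T\cI)$ under $P_1$.

For any test and any $c$, the Neyman-Pearson inequality reads
\[
E_{P_1}\varphi^\ve\leq P_1(\log\cL>c)
+e^c\{E_{P_0}\varphi^\ve-P_0(\log\cL>c)\}.
\]
With $c=-T\cI/2+z_\gamma\sqrt{T\cI}$, the upper limit of the right hand side is at
most $\Phi(\sqrt{T\cI}-z_\gamma)$.
\qed

\proofof{Corollary \ref{iff}}
If $r_\ve\to0$, take $\varphi^\ve_{S_0}=1\{D^\ve>c_\gamma\}$. By Theorem \ref{main}
and the continuity of the limit law, it differs from $1\{D_*^\ve>c_\gamma\}$ on an
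event whose probability under $H_0$ tends to zero, uniformly over {\bf A1}. The
same is true under $S_0+\ve\theta$, by the density bound in the proof of Theorem
\ref{local}.

Otherwise $\alpha<1/4$, and $r_\ve\geq r>0$ along a sequence. Take $S_0$ and
$\sigma_1$ from Theorem \ref{lower}. Under $(S_0+\ve\theta,\sigma_1)$ we have
$D_*^\ve\geq(\theta T+\sigma_1W_T)/(\sigma_1\sqrt T)$, and $\sigma_1\to1$. Tests
with the stated property have asymptotic level $\gamma$, by the case $\theta=0$.
Theorem \ref{lower} would then give
\[
\Phi(\theta\sqrt T-c_\gamma)\leq\Phi\big(\theta\sqrt{T/(1+r^2/8)}-z_\gamma\big)
\]
for every $\theta>0$, which is false for large $\theta$. Finally, if
$r_\ve\to\infty$, then Theorem \ref{lower} applies with every $r$, and its bound
tends to $\gamma$ as $r\to\infty$.
\qed

\section*{Appendix}

The first lemma collects the properties of $g_w$, $q_w$ and $Q_w$. Although $g_w$
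depends on $w$ at order $\kappa$, its integrals do so only at order $\kappa^2$, up
to terms of order $\ve^2$. This is the source of the exponent $4\alpha$.

\begin{lemma}\label{g}
Let $(S_0,\sigma)$ satisfy {\bf A1}. Let $w\in\cW$ be a constant, and put
$\delta(x)=|v(x)-w|+\ve^2$. The following bounds hold uniformly in $w$ and in the
space variables.
\begin{itemize}
\item[(i)] The functions $g_v$ and $g_w$ take values in $[K^{-1},K]$, and
$|g_v-1/S_0|\leq C\kappa$. For $m=0,1,2$,
\[
|\partial_w^m(g_w-1/S_0)|+|\partial_w^m(q_w-w/S_0^3)|\leq C\kappa,\qquad
|\partial_w^mQ_w|\leq C\kappa^2 .
\]
\item[(ii)] $|g_v-g_w|\leq C\kappa\delta$, $\ |q_v-q_w|\leq C\delta$, and
$|Q_v-Q_w|\leq C\kappa^2\delta$.
\item[(iii)]
$\displaystyle\int_x^y(g_w-g_v)dz=\int_x^y(Q_v-Q_w)dz
+O\big(\ve^2(\delta(x)+|y-x|)\big)$.
\item[(iv)] For $m=1,2$,
\[
\Big|\int_x^y\partial_w^mg_w\,dz\Big|
\leq C\ve^2(\kappa+|y-x|^\alpha)+C\kappa^2|y-x| .
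\]
\end{itemize}
\end{lemma}

\proof
(i) The substitution $u=\int_y^x2S_0/(\ve^2v)\,dz$ gives
\begin{equation}\label{average}
\cA_vf(x)=\int_0^\infty(f/S_0)(y_u)e^{-u}du,\qquad 0\leq x-y_u\leq C\ve^2u .
\end{equation}
This proves the claims on $g_v$, and in the same way the claim on the range of
$g_w$. For the derivatives, define $\bar y_u$ by
$\int_{\bar y_u}^x2S_0\,dz=\ve^2u$. This point does not depend on $w$, and
\begin{align*}
g_w(x)-1/S_0(x)&=\int_0^\infty\{1/S_0(\bar y_u)-1/S_0(x)\}\,w^{-1}e^{-u/w}du,\\
q_w(x)-w/S_0(x)^3&=\int_0^\infty\{(g_w^2/S_0)(\bar y_u)-1/S_0(x)^3\}\,e^{-u/w}du .
\end{align*}
The first braces are bounded by $C\kappa(1+u)$, and differentiation under the
integral gives the bounds for $g_w$. The second braces and their first two
derivatives in $w$ are then also bounded by $C\kappa(1+u)$. This gives the bounds
for $q_w$. Those for $Q_w=S_0(g_w-1/S_0)^2$ follow.

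(ii) By (\ref{ode}) and the uniqueness of its bounded solution,
\[
\cA_wf-\cA_vf=\cA_v\Big[\frac{v-w}{w}\,(f-S_0\cA_wf)\Big].
\]
The operator $\cA_v$ is positive, and $\cA_v\delta\leq C\delta$ by (\ref{average})
and the Lipschitz property of $v$. Taking $f=1$ gives the first bound, which with
(i) implies the third. Taking $f=wg_w^2$ gives $|q_w-\cA_v(wg_w^2)|\leq C\delta$.
Since $|wg_w^2-vg_v^2|\leq C\delta$, the second bound follows.

(iii) Put $k=1-S_0g_v=\frac12\ve^2vg_v'$. Then $1/S_0=g_v+k/S_0$, and so
$k/S_0=kg_v+k^2/S_0$. The same computation applies to $w$. Hence
\begin{equation}\label{identity}
g_v=\frac1{S_0}-\frac{\ve^2}{4}v\,(g_v^2)'-Q_v,\qquad
g_w=\frac1{S_0}-\frac{\ve^2}{4}w\,(g_w^2)'-Q_w .
\end{equation}
After an integration by parts, the error term in (iii) equals
\[
\frac{\ve^2}{4}\Big(\big[vg_v^2-wg_w^2\big]_x^y-\int_x^yv'g_v^2\,dz\Big).
\]
It is bounded as claimed, because $|v'|\leq K$ almost everywhere and
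$\delta(y)\leq\delta(x)+K|y-x|$.

(iv) By (\ref{identity}), the integral equals
\[
-\frac{\ve^2}{4}\big[\partial_w^m(wg_w^2)\big]_x^y-\int_x^y\partial_w^mQ_w\,dz .
\]
By (i), $\partial_w(wg_w^2)=S_0^{-2}+O(\kappa)$ and
$\partial_w^2(wg_w^2)=O(\kappa)$. The claim follows from the H\"older continuity
of $S_0$.
\qed

The second lemma evaluates the information carried by one transition in a periodic
medium. Its notation is local to the rest of the Appendix. Fix $r,\theta,b>0$, let
$\tau\to\infty$, and define $a>0$ by $a^2\sqrt\tau=r$. For real $\vartheta$ with
$|\vartheta|<R:=\min\{1/\theta,1/(2b)\}$, put $\mu=\theta\vartheta$ and
$v=1-b\vartheta$, and consider
\begin{equation}\label{Z}
dZ_t=(1+\mu\tau^{-1/2}+a\cos2Z_t)dt+\sqrt v\,dB_t,\qquad Z_0=z .
\end{equation}
Let $p(\cdot\,;\vartheta)$ be the density of $Y=(Z_\tau-z-\tau)/\sqrt\tau$.

\begin{lemma}\label{hellinger}
Put $\cI=(\theta-br/4)^2+b^2/2$, and let $0<\beta<1$. As $\tau\to\infty$ and
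$\vartheta\to0$, at arbitrary relative speed and uniformly in $z$,
\[
\int p(y;\vartheta)^\beta p(y;0)^{1-\beta}dy
=1-\vartheta^2\{\beta(1-\beta)\cI/2+o(1)\}.
\]
\end{lemma}

\proof
Let $p_\infty(\cdot\,;\vartheta)$ be the normal density with variance $v$ and mean
\[
m=\mu-\frac{r}{2(1+v^2)} .
\]
The Fisher information of this family at $\vartheta=0$ is $\cI$. We shall show that
$p\to p_\infty$ in $L^1$ for {\em complex} $\vartheta$, which controls the
derivatives in $\vartheta$ as well. We may assume $\tau\geq1$ and $32a\leq1$.
Constants may depend on $r,\theta,b$.

\smallskip
{\em Step 1: bounds for the Fourier transform.}
Let $k$ be a complex number with $|\mathrm{Re}\,k|\leq1$ and
$|\mathrm{Im}\,k|\leq\tau^{-1/2}$. For $j\in\mathbb{Z}$, put $k_j=k+2j$, so that
$|k_j|\geq\max\{|k|,|j|\}$. By It\^o's formula, the functions
$u_j(t)=E\exp\{\ii k(Z_t-z-t)+2\ii jZ_t\}$ satisfy
\begin{equation}\label{system}
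u_j'=\lambda_ju_j+\frac{\ii ak_j}{2}(u_{j-1}+u_{j+1}),\qquad
\lambda_j=-\frac{vk_j^2}{2}+\frac{\ii\mu k_j}{\sqrt\tau}+2\ii j .
\end{equation}
In integral form this is $u=f+\cT u$, where $f_j(t)=e^{\lambda_jt+2\ii jz}$ and
\[
(\cT u)_j(t)=\frac{\ii ak_j}{2}\int_0^te^{\lambda_j(t-s)}
\{u_{j-1}(s)+u_{j+1}(s)\}ds .
\]
We solve this equation on $[0,\tau]$ for all complex $|\vartheta|<R$. Since
$|\mu|\leq1$ and $|v-1|\leq1/2$, we have
\[
\mathrm{Re}\,\lambda_j\leq-\frac{|k_j|^2}{4}+\frac1\tau+\frac{|k_j|}{\sqrt\tau}
\leq-\frac{|k_j|^2}{8}+\frac3\tau .
\]
Put $A=(128r)^2$ and
\[
\omega(t)=\exp\Big\{-\frac{|k|^2t}{16}+\frac{(3+A)t}{\tau}\Big\},\qquad
\gamma_j=\frac{|k_j|^2}{16}+\frac A\tau .
\]
Then $|e^{\lambda_jt}|\leq\omega(t)e^{-\gamma_jt}$. With the notation
$[u_j]=\sup_{t\leq\tau}|u_j(t)|/\omega(t)$, it follows that
\[
[(\cT u)_j]\leq\frac{a|k_j|}{2\gamma_j}\big([u_{j-1}]+[u_{j+1}]\big).
\]
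For $j\neq0$ the factor in front is at most $8a/|j|$. For $j=0$ we use
$\gamma_0\geq\frac12|k|\sqrt{A/\tau}$, which bounds it by
$a\sqrt{\tau/A}=1/(128a)$. Consider the norm
\[
\|u\|=\max\Big\{[u_0],\ \sup_{j\neq0}\frac{|j|\,[u_j]}{32a}\Big\}
\geq\sup_j[u_j].
\]
The above bounds show that $\|\cT u\|\leq\frac12\|u\|$, and that
$\|\cT u\|<\infty$ whenever $\sup_j[u_j]<\infty$. Moreover $\|\cT f\|\leq1$.
Indeed, $[f_j]\leq1$ takes care of the components $j\neq0$, and
$|f_{\pm1}(t)|\leq\omega(t)e^{-t/16}$ gives $[(\cT f)_0]\leq16a|k|\leq1$.

Hence $u=f+\sum_{\nu\geq1}\cT^\nu f$ is the unique solution with
$\sup_j[u_j]<\infty$. It is holomorphic in $\vartheta$, because the series
converges uniformly. For real $\vartheta$ it coincides with the expectations
above, which are bounded in $j$ and $t\leq\tau$. From $\|u-f\|\leq2$ we get
\begin{equation}\label{bounds}
|u_0(t)|\leq3\omega(t),\qquad
|u_j(t)|\leq\Big(e^{-j^2t/16}+\frac{64a}{|j|}\Big)\omega(t)\quad(j\neq0).
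\end{equation}

{\em Step 2: the limit.}
Fix $\xi$ with $|\mathrm{Im}\,\xi|=1$, and take $k=\xi/\sqrt\tau$. The estimates in
this step are uniform in $t\leq\tau$, in $z$ and in complex $|\vartheta|<R$.
Integrate (\ref{system}) for $j=\pm1$. By (\ref{bounds}) and $\omega\leq C$,
\[
\lambda_{\pm1}\int_0^tu_{\pm1}ds+\frac{\ii ak_{\pm1}}{2}\int_0^tu_0ds
=O(1+a^2\tau).
\]
Here $k_{\pm1}\to\pm2$ and $\lambda_{\pm1}\to-2(v\mp\ii)$, which is bounded away
from zero. Therefore
\[
\int_0^t(u_{-1}+u_1)ds
=-a\Big(\frac1{1+v^2}+o(1)\Big)\int_0^tu_0ds+O(1+a^2\tau).
\]
We insert this into the integrated equation for $j=0$. Since $a^2k=r\xi/\tau$ and
$a\tau^{-1/2}(1+a^2\tau)=a\tau^{-1/2}+ar\to0$, we obtain
\[
u_0(t)=1+\frac{\Lambda(\xi)}{\tau}\int_0^tu_0ds+o(1),\qquad
\Lambda(\xi)=-\frac{v\xi^2}{2}+\ii m\xi .
\]
By Gronwall's inequality, $u_0(\tau)\to e^{\Lambda(\xi)}$.

Now write an arbitrary point of the lines $\mathrm{Im}\,\xi=\pm1$ as
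$\xi=\sqrt\tau(k+2j)$ with $-1<\mathrm{Re}\,k\leq1$, and put
$\chi(\xi;\vartheta)=e^{-2\ii j(z+\tau)}u_j(\tau)$. For real $\vartheta$ this is
$Ee^{\ii\xi Y}$. We have $\omega(\tau)=Ce^{-\tau|k|^2/16}$. By (\ref{bounds}), the
pieces with $j\neq0$ contribute at most
\[
C\sum_{j\neq0}\big(e^{-j^2\tau/16}+a/|j|\big)^2\to0
\]
to the squared $L^2$ norm of $\chi$ on each line. The piece with $j=0$ and the
function $e^{\Lambda}$ are both dominated by $Ce^{-|\xi|^2/16}$. Hence
$\chi\to e^\Lambda$ in $L^2$ on both lines, uniformly in $z$ and $\vartheta$.
These bounds also provide a square integrable majorant free of $\vartheta$, so
$\chi$ and $e^\Lambda$ are holomorphic as $L^2$-valued functions of $\vartheta$.

For real $\vartheta$ and $\pm y>0$, the density $p(y;\vartheta)$ equals $e^{-|y|}$
times the inverse Fourier transform of $\chi(\cdot\mp\ii;\vartheta)$. By
Plancherel's theorem and the Cauchy-Schwarz inequality, this formula defines a
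bounded linear map from $L^2\times L^2$ to $L^1$. It extends $p$, and likewise
$p_\infty$, to bounded holomorphic $L^1$-valued functions on $|\vartheta|<R$, and
\begin{equation}\label{L1}
\sup_z\sup_{|\vartheta|<R}
\|p(\cdot\,;\vartheta)-p_\infty(\cdot\,;\vartheta)\|_{L^1}\to0 .
\end{equation}

{\em Step 3: the Hellinger integral.}
Let $c_\nu$ and $c_\nu^\infty$ in $L^1$ be the Taylor coefficients of $p$ and
$p_\infty$ at $\vartheta=0$, and put
\[
F=\sum_{\nu\geq0}|c_\nu^\infty|(R/2)^\nu,\qquad
F_\tau=\sum_{\nu\geq0}|c_\nu-c_\nu^\infty|(R/2)^\nu .
\]
By Cauchy's estimates and (\ref{L1}), $F$ is integrable and $\|F_\tau\|_{L^1}\to0$
uniformly in $z$. We use the version
$\pi(\vartheta)=\sum_\nu c_\nu(y)\vartheta^\nu$ of $p(y;\vartheta)$. For almost
every $y$, it is nonnegative at the rational points of $[-R/4,R/4]$, hence on the
whole interval. There it satisfies $|\pi'|,|\pi''|\leq N:=C(F+F_\tau)(y)$.

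We now use the argument of Glaeser \cite{Gl} on square roots of nonnegative
functions. Let $|\vartheta|\leq R/8$, $\delta=\min\{1,R/8\}$ and
$t=-\delta\pi'(\vartheta)/N$. Then
\[
0\leq\pi(\vartheta+t)\leq\pi(\vartheta)+t\pi'(\vartheta)+\frac{Nt^2}{2}
\leq\pi(\vartheta)-\frac{\delta\,\pi'(\vartheta)^2}{2N} .
\]
So $(\pi')^2\leq CN\pi$ on $[-R/8,R/8]$, and therefore
\begin{equation}\label{dominate}
\big(\sqrt{\pi(\vartheta)}-\sqrt{\pi(0)}\big)^2\leq C\vartheta^2(F+F_\tau)(y).
\end{equation}

For $x,x'\geq0$, put
$\Psi_\beta(x,x')=\beta x+(1-\beta)x'-x^\beta(x')^{1-\beta}$. The inequality of
arithmetic and geometric means gives
\[
0\leq\Psi_\beta\leq\Psi_\beta+\Psi_{1-\beta}\leq(\sqrt x-\sqrt{x'})^2 .
\]
The assertion of the lemma is that
\[
\vartheta^{-2}\int\Psi_\beta\big(p(y;\vartheta),p(y;0)\big)dy
\to\beta(1-\beta)\cI/2 .
\]
Take any sequence of triples $(\tau,\vartheta,z)$ with $\tau\to\infty$ and
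$0\neq\vartheta\to0$, and pass to a subsequence along which
$\sum\|F_\tau\|_{L^1}<\infty$. For almost every $y$ we then have $F_\tau(y)\to0$.
Hence $\pi(0)\to c_0^\infty(y)>0$ and
$(\pi(\vartheta)-\pi(0))/\vartheta\to c_1^\infty(y)$. It follows that
\[
\vartheta^{-2}\Psi_\beta(\pi(\vartheta),\pi(0))
\to\frac{\beta(1-\beta)}{2}\,\frac{c_1^\infty(y)^2}{c_0^\infty(y)} .
\]
By (\ref{dominate}), the left hand side is dominated by the integrable function
$C(F+\sum F_\tau)$. Since $\int(c_1^\infty)^2/c_0^\infty\,dy=\cI$, dominated
convergence gives the required limit along the subsequence. As the sequence was
arbitrary, the lemma follows.
\qed

\end{document}
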